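# Hash, Drop, Pad: A Short Proof of the Partition Theorem for Private Distance-Sensitive Set Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cesaretti proved the following for sets of at most $k$ points in a metric space. Suppose the space has a public partition into cells of diameter at most $(c-1)r$, and no ball of radius $r$ meets more than $\kappa$ cells. Then a set can be released with differential privacy $\varepsilon=\ln(2\kappa/\alpha)$ so that "within $r$ of the set" is distinguished from "farther than $cr$" with per-query error $\alpha<1/2$. The release takes $O(k\log(\kappa/\alpha))$ bits, not counting the partition and the hash functions. That proof rests on the random linear systems of Patel, Persiano, Seo and Yeo.

We give a self-contained proof without linear algebra. We hash the occupied cells, drop each with a small probability, and publish a uniformly random superset of size $3k$. Privacy and the false-positive bound both follow from one estimate of a fraction. The value of $\varepsilon$ and the number of probes are unchanged, privacy is pure, the space bound holds in the worst case, and universal hashing suffices. For finite metrics given by a distance oracle, we also recover Cesaretti's guarantees without navigable graphs.

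**Keywords:** differential privacy, distance-sensitive filters, approximate membership, universal hashing, doubling metrics.

## 1 Introduction

A *distance-sensitive set representation* is a short summary of a set $S$ of at most $k$ points in a metric space $(U,d)$. It should accept a query within distance $r$ of $S$ and reject a query farther than $cr$ from $S$, erring with probability at most $\alpha$ on each. When $S$ is confidential, one also wants the summary to be differentially private, so that it can be published.

The main theorem of Cesaretti [5, Theorem 3.7] builds such a summary from any public partition of $U$ into small cells. This paper gives a simpler proof of that theorem.

### 1.1 Where the difficulty lies

The proof in [5] stores the occupied cells in a private membership structure and probes the cells near the query. This reduction is short. The substantial step is the existence of the membership structure, which [5] imports from Patel, Persiano, Seo and Yeo [12]. They publish a random solution of a linear system over a finite field, using fully random hash functions. They also need the system to have full rank, which they obtain from results on random band matrices or, for pure privacy, from Vandermonde matrices.

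An obvious substitute is to hash into a bit vector, apply randomized response, and list the ones. This bounds the size only in expectation. For fixed $k$, the probability that the list exceeds $O(k)$ entries does not tend to zero with $\alpha$, so the overflow cannot be charged to the error budget.

### 1.2 Our approach: a random superset

We publish a uniformly random set $Y$ of fixed size, conditioned to contain the hash values of the stored keys. Storing one more key conditions on one more event, namely $a\in Y$ for its hash value $a$. The parameters are chosen so that, for every value $a$ not already forced into $Y$, this event has probability between $1/t$ and $3/(2t)$, where $t=e^{\varepsilon}$.

The lower bound means that the new key multiplies the probability of any output by at most $t$. Dropping each key with probability $1/t$ ensures that it multiplies that probability by at least $1/t$. The upper bound controls false positives.

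### 1.3 What is new

The contribution is Lemma 3.1, which replaces the linear systems and is proved by counting subsets. Its false-positive rate is about twice that of [12]. The main theorem can afford this, because its proof in [5] uses only half of the error budget. The reduction in Section 4 is Cesaretti's, and we reprove it so that the argument relies on no result of [5] or [12].

### 1.4 Results

**The main theorem (Section 4).** Given a public partition of width at most $(c-1)r$ and straddle number $\kappa$, we obtain a purely private representation with $\varepsilon_0=\ln(2\kappa/\alpha)$ and at most $\kappa$ probes per query (Theorem 4.2). It uses at most $\lceil 3k\log_2(2e\kappa/\alpha)\rceil$ bits beyond the partition and one hash function. The theorem also contains the black-box statement of [5], under weaker hypotheses. Table 1 compares the building blocks.

| Structure | Privacy | Hashing | Recall error | False positives | Bits |
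|---|---|---|---|---|---|
| [12], band | approximate | fully random | $1/(t+1)$ | $1/(t+1)$ | $1.05\,k\log_2t$ |
| [12], Vandermonde | pure | fully random | $1/(t+1)$ | $1/(t+1)$ | $k\log_2t$ |
| Lemma 3.1 ($t\ge2$) | pure | universal | $1/t$ | $2/t$ | $\lceil3k\log_2(et)\rceil$ |

*Table 1: Membership structures at $\varepsilon_0=\ln t$, excluding hash descriptions. We do not recover the sharp constants of [12], which the main theorem does not need.*

**Metrics given by a distance oracle (Section 5).** For finite metrics, [5] locates cells by greedy descent on a navigable graph. A cover tree gives the same guarantees with less argument (Theorem 5.3). With doubling constant $\lambda$ and $c=2$, it gives $\varepsilon_0\le3\ln\lambda+\ln(2/\alpha)$, where [5] has $5\ln\lambda+\ln(2/\alpha)$.

### 1.5 Related work

**Filters.** Storing the image of a set under a hash function with a small range goes back to Carter, Floyd, Gill, Markowsky and Wegman [3]. Randomized response on hashed bits is used in BLIP [1]. From [12] we take the random dropping of keys, and the idea of publishing a random object subject to one constraint per surviving key.

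**Padding.** Kerschbaum, Lee and Wu [9] obtain pure privacy for sparse histograms by padding a selected support to a fixed size with uniformly random domain elements. Our padding step is the same device, applied to hash values. Dickens, Thaler and Ting [7] combine down-sampling with phantom elements to make cardinality sketches private. For a single key, our mechanism is a form of subset selection [13, 14].

**Nets.** The tree in Section 5, with its search and insertion procedures, is the cover tree of Beygelzimer, Kakade and Langford [2], which builds on the navigating nets of Krauthgamer and Lee [10]. We claim no novelty for it.

### 1.6 Organization

Section 2 gives the definitions. Sections 3 and 4 contain the whole proof of the main theorem. Section 5 treats distance oracles, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Metric notation

Fix an integer $k\ge1$ and reals $r>0$, $c>1$ and $\alpha\in(0,1/2)$. We write $B(q,\rho)$ for a closed ball and $[m]$ for $\{1,\dots,m\}$.

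**Definition 2.1** (Admissible partition, straddle number). A partition $\mathcal C$ of $U$ is *$(c,r)$-admissible* if its *width*, the supremum of the diameters of its cells, is at most $(c-1)r$. Its *straddle number* is the supremum over $q\in U$ of the number of cells meeting $B(q,r)$.

### 2.2 Differential privacy

All inputs are sets of size at most $k$. Two inputs are *neighbouring* if one is the other plus a single element. An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-DP* [8] if
$$\Pr[\mathcal M(S)\in E]\le e^\varepsilon\Pr[\mathcal M(S')\in E]+\delta$$
for all neighbouring $S,S'$ and all events $E$. It is *pure* if $\delta=0$.

### 2.3 Representations and membership structures

The next two definitions follow [5].

**Definition 2.2** (DPDS-representation). A randomized encoder $\mathsf{Rep}$ and a decoder $\mathsf{Query}$ form an *$(\varepsilon,\delta)$-DP $(c,r,\alpha)$-DPDS-representation* if $\mathsf{Rep}$ is $(\varepsilon,\delta)$-DP and, for every input $S$ and every $q\in U$:

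1. *Completeness.* If some $u\in S$ has $d(u,q)\le r$, then $q$ is rejected with probability at most $\alpha$.
2. *Soundness.* If every $u\in S$ has $d(u,q)>cr$, then $q$ is accepted with probability at most $\alpha$.

It is *oblivious* if these bounds hold even when $q$ depends on the public data, though not on the coins of $\mathsf{Rep}$. This is automatic when the public data is deterministic, as it is throughout this paper.

**Definition 2.3** (Private membership structure). An *$(\varepsilon_0,\delta_0,\beta,p)$-private membership structure* over a key universe $\mathcal I$ consists of an $(\varepsilon_0,\delta_0)$-DP encoder $\mathsf{Rep}_0$ and a test $\mathsf{Query}_0$. For every $K\subseteq\mathcal I$ with $|K|\le k$, the test applied to $\mathsf{Rep}_0(K)$ rejects each key of $K$ with probability at most $\beta$, and accepts each other key with probability at most $p$. One call to $\mathsf{Query}_0$ is a *probe*.

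A random function $h:\mathcal I\to[m]$ is *universal* if $\Pr[h(\iota)=h(\iota')]\le1/m$ whenever $\iota\ne\iota'$. The fully random functions assumed in [5, 12] are universal. As in those papers, $h$ is drawn by the encoder and published, and its description is counted separately (see Remark 3.2).

## 3 The Private Building Block

### 3.1 The construction

Fix a real $t\ge2$ and let $m=\lceil2kt\rceil$.

> **Algorithm 1** $\mathsf{Rep}_0(K)$
>
> 1. *Hash.* Draw a universal $h:\mathcal I\to[m]$.
> 2. *Drop.* Delete each key of $K$ independently with probability $1/t$. Let $R$ be the set of hash values of the surviving keys.
> 3. *Pad.* Choose $Y$ uniformly among the $3k$-element subsets of $[m]$ that contain $R$. Release $(h,Y)$.
>
> $\mathsf{Query}_0$ accepts $\iota$ if and only if $h(\iota)\in Y$.

### 3.2 Analysis

**Lemma 3.1** (Hash, drop, pad). *Algorithm 1 is a $(\ln t,\,0,\,1/t,\,2/t)$-private membership structure. Every release takes at most $\lceil3k\log_2(et)\rceil$ bits besides $h$.*

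*Proof.* For $R\subseteq[m]$ with $|R|\le k$, let $\mu_R$ be the uniform distribution on the $3k$-subsets of $[m]$ containing $R$. By symmetry, each $a\notin R$ lies in $Y\sim\mu_R$ with probability $(3k-|R|)/(m-|R|)$. Since $m>3k$, this fraction decreases as $|R|$ grows from $0$ to $k$. As $m-k\le2kt\le m$, we get
$$
\frac1t\;\le\;\frac{2k}{m-k}\;\le\;\mu_R(a\in Y)\;\le\;\frac{3k}{m}\;\le\;\frac{3}{2t}\qquad(a\notin R).\tag{1}
$$

*Privacy.* Let $K'=K\cup\{\iota\}$ with $\iota\notin K$. Fix $h$ and the deletions among the keys of $K$. This fixes $R$ for the input $K$, and it fixes $a=h(\iota)$. On input $K$, the law of $Y$ is $\mu_R$. On input $K'$, it is
$$
\nu=\tfrac1t\,\mu_R+\bigl(1-\tfrac1t\bigr)\,\mu_R(\,\cdot\mid a\in Y).
$$
The event $a\in Y$ has $\mu_R$-probability at least $1/t$: it is certain if $a\in R$, and otherwise (1) applies. Hence $\mu_R(\,\cdot\mid a\in Y)\le t\mu_R$, and so
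$$\tfrac1t\,\mu_R\;\le\;\nu\;\le\;t\,\mu_R .$$
The choices we fixed have the same distribution on both inputs. Averaging over them shows that $(h,Y)$ is $(\ln t,0)$-DP.

*Errors.* A key of $K$ can be rejected only if it is deleted, which has probability $1/t$. For $\iota\notin K$, universality gives $\Pr[h(\iota)\in R]\le k/m\le1/(2t)$. Given any $h$ and $R$ with $h(\iota)\notin R$, the key is accepted with probability at most $3/(2t)$, by (1). These add up to $2/t$.

*Space.* Write $Y$ as its index among the $3k$-subsets of $[m]$. Since $m\le3kt$, there are $\binom m{3k}\le(em/3k)^{3k}\le(et)^{3k}$ of them. $\square$

*Remark 3.2 (Counting the hash function).* Let $\mathcal I=\{0,\dots,n-1\}$ with $n\ge4$. Reduce keys modulo a prime chosen uniformly from the first $\lceil tm\log_2n\rceil$ primes, and then apply a universal function of Carter and Wegman [4]. The difference of two distinct keys has at most $\log_2n$ prime factors, so they collide with probability at most $(1+1/t)/m$. Each key survives with probability $1-1/t$, so $\Pr[h(\iota)\in R]\le k/m$ still holds. That was the only use of universality. The function takes $O(\log(kt)+\log\log n)$ bits to describe, so the entire release takes $O(k\log t+\log\log n)$ bits, with no random oracle.

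## 4 The Partition Framework

### 4.1 The construction

Suppose that deterministic public rules give each point $u$ a key $\varphi(u)$, and each query $q$ a set $P(q)$ of at most $\kappa$ keys, such that for all $u,q\in U$,
$$
d(u,q)\le r\quad\Longrightarrow\quad\varphi(u)\in P(q)\quad\Longrightarrow\quad d(u,q)\le cr.\tag{2}
$$

> **Algorithm 2**
>
> $\mathsf{Rep}(S)$ releases $\mathsf{Rep}_0(\varphi(S))$.
>
> $\mathsf{Query}$ accepts $q$ if and only if $\mathsf{Query}_0$ accepts some key in $P(q)$.

### 4.2 Analysis

**Lemma 4.1** (Reduction; cf. [5, Theorem 3.8]). *Assume (2), and use an $(\varepsilon_0,\delta_0,\beta,p)$-private membership structure with $\beta\le\alpha$ and $p\le\alpha/\kappa$. Then Algorithm 2 is an oblivious $(\varepsilon_0,\delta_0)$-DP $(c,r,\alpha)$-DPDS-representation with at most $\kappa$ probes per query.*

*Proof.* We have $|\varphi(S)|\le k$, and adding a point to $S$ adds at most one key to $\varphi(S)$, so privacy is inherited. If some $u\in S$ is within $r$ of $q$, then the stored key $\varphi(u)$ is probed, and $q$ is rejected with probability at most $\beta\le\alpha$. If all of $S$ is farther than $cr$ from $q$, then no probed key is stored, and $q$ is accepted with probability at most $\kappa p\le\alpha$. The public rules are deterministic, so the representation is oblivious. $\square$

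**Theorem 4.2** (Main theorem). *Let $\mathcal C$ be a public $(c,r)$-admissible partition of $(U,d)$ with straddle number $\kappa<\infty$. Run Algorithm 2 with $\varphi(u)$ the cell of $u$ and $P(q)$ the set of cells meeting $B(q,r)$.*

*(a) With any $(\varepsilon_0,\delta_0,\beta,p)$-private membership structure satisfying $\beta\le\alpha$ and $p\le\alpha/\kappa$, the result is an oblivious $(\varepsilon_0,\delta_0)$-DP $(c,r,\alpha)$-DPDS-representation with at most $\kappa$ probes per query.*

*(b) Algorithm 1 with $t=2\kappa/\alpha$ is such a structure, with*
$$\varepsilon_0=\ln(2\kappa/\alpha),\qquad\delta_0=0 .$$
*Every release then takes at most $\lceil3k\log_2(2e\kappa/\alpha)\rceil=O(k\log(\kappa/\alpha))$ bits beyond $\mathcal C$ and the hash function.*

*Proof.* The first implication in (2) is immediate. For the second, if the cell of $u$ contains a point $v\in B(q,r)$, then $d(u,q)\le d(u,v)+d(v,q)\le(c-1)r+r=cr$. Lemma 4.1 now gives (a). For (b), apply Lemma 3.1, noting that $t\ge2$, $1/t\le\alpha$ and $2/t=\alpha/\kappa$. $\square$

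*Remark 4.3 (Comparison with the original statement).* Theorem 3.7 of [5] assumes $\beta\le\alpha/2$ and $p\le\alpha/(2\kappa)$, so its black-box statement is a special case of (a). In particular, (a) covers the structure of [12], whose error rates at $\varepsilon_0=\ln(2\kappa/\alpha)$ are $\alpha/(2\kappa+\alpha)$. Part (b) obtains the same $\varepsilon_0$, error, probe count and asymptotic space without that structure. Being pure, it is $(\varepsilon_0,\delta_0)$-DP for every $\delta_0\ge0$.

## 5 Metrics Given by a Distance Oracle

This section is not needed for Theorem 4.2. It simplifies the distance-oracle results of [5, Theorems 5.13 and 5.14].

### 5.1 The access model

Let $U=\{u_1,u_2,\dots\}$ be finite, publicly ordered, and accessed through distance evaluations. A set is *$\sigma$-separated* if its points are pairwise more than $\sigma$ apart. Fix $\rho>0$. The *greedy $\rho$-net* $\mathcal N$ is built by scanning $U$ and keeping each point that is farther than $\rho$ from all points kept so far. It is $\rho$-separated, and every point of $U$ is within $\rho$ of it.

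The metric has *doubling constant* $\lambda$ if each ball can be covered by $\lambda$ balls of half its radius. In that case a $\sigma$-separated set $X$ satisfies
$$
|X\cap B(q,\tau)|\le\lambda^{\lceil\log_2(2\tau/\sigma)\rceil}\qquad(\tau\ge\sigma/2).\tag{3}
$$
Indeed, repeated halving covers $B(q,\tau)$ by that many balls of radius at most $\sigma/2$, and each contains at most one point of $X$.

### 5.2 A public tree

Let $L\ge0$ be the least integer with $U\subseteq B(u_1,2^L\rho)$. A *cover tree* consists of levels $N_0\supseteq\dots\supseteq N_L=\{u_1\}$ such that each $N_i$ is $2^i\rho$-separated and, for $i<L$, each point of $N_i$ has a designated parent in $N_{i+1}$ within distance $2^{i+1}\rho$. Put
$$W(\tau)=1+L\,\lambda^{\lceil\log_2(2\tau/\rho+12)\rceil},\qquad\text{so that}\qquad W(\rho)=1+L\lambda^4 .$$

**Lemma 5.1** (Search). *Given a cover tree, $q\in U$ and $\tau>0$, the sets*
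$$A_i=N_i\cap B\bigl(q,\ \tau+(2^{i+1}-2)\rho\bigr),\qquad0\le i\le L,$$
*can be computed with at most $W(\tau)$ distance evaluations. In particular, this finds $A_0=N_0\cap B(q,\tau)$.*

*Proof.* One evaluation gives $A_L$. For $i<L$, the radii defining $A_i$ and $A_{i+1}$ differ by $2^{i+1}\rho$, so every point of $A_i$ has its parent in $A_{i+1}$. We therefore find $A_i$ by testing the children of $A_{i+1}$. They are $2^i\rho$-separated and lie within $\tau+6\cdot2^i\rho$ of $q$. By (3), there are at most $\lambda^{\lceil\log_2(2\tau/\rho+12)\rceil}$ of them. $\square$

**Lemma 5.2** (Construction). *A cover tree with $N_0=\mathcal N$ can be built with $O(|U|\,W(\rho))$ distance evaluations.*

*Proof.* Compute $L$ by one scan, start with $u_1$ on every level, and process the other points in order. For a point $u$, run Lemma 5.1 with $q=u$ and $\tau=\rho$. Since $(2^{i+1}-1)\rho\ge2^i\rho$, this finds all of $N_i\cap B(u,2^i\rho)$, for every $i$. Let $j$ be the least level at which this set is nonempty, and let $w$ be its first point. Such a level exists, because $u_1$ qualifies at level $L$.

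Add $u$ to $N_0,\dots,N_{j-1}$, doing nothing if $j=0$. Its parent is $w$ at level $j-1$, and $u$ itself at lower levels. Separation is preserved by the minimality of $j$. Finally, $u$ enters $N_0$ exactly when it is farther than $\rho$ from the current $N_0$, so the bottom level is the greedy net. $\square$

### 5.3 The guarantee

**Theorem 5.3** (Distance-oracle construction). *Let $(U,d)$ be a finite metric with doubling constant $\lambda$, given by a distance oracle. Let $0<\rho\le(c-1)r/2$, and put*
$$\kappa'=\max_{q\in U}|\mathcal N\cap B(q,r+\rho)|\;\le\;\lambda^{\lceil\log_2(2r/\rho+2)\rceil}.$$
*There is an oblivious, purely private $(c,r,\alpha)$-DPDS-representation with $\varepsilon_0=\ln(2\kappa'/\alpha)$. It uses $O(k\log(\kappa'/\alpha))$ bits beyond the hash function and a public tree with at most $L|\mathcal N|$ edges. Encoding takes at most $kW(\rho)$ distance evaluations. A query takes at most $W(r+\rho)$ distance evaluations and $\kappa'$ probes.*

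*In particular, $c=2$ and $\rho=r/2$ give $\varepsilon_0\le3\ln\lambda+\ln(2/\alpha)$.*

*Proof.* Build the tree of Lemma 5.2. Let $\varphi(u)$ be the first point of $\mathcal N\cap B(u,\rho)$, and let $P(q)=\mathcal N\cap B(q,r+\rho)$. Lemma 5.1 computes both at the stated cost. By the triangle inequality,
$$d(u,q)\le r\ \Longrightarrow\ d(\varphi(u),q)\le r+\rho\ \Longrightarrow\ d(u,q)\le r+2\rho\le cr,$$
which is (2). Apply Lemma 4.1, using Lemma 3.1 with $t=2\kappa'/\alpha$. The bound on $\kappa'$ is (3), and its exponent at $\rho=r/2$ is $\lceil\log_26\rceil=3$. $\square$

*Remark 5.4 (Recovering the original bounds).* The construction of [5] chooses $\gamma>1$ and sets
$$\theta=\frac{4\gamma-2}{\gamma-1}>4,\qquad\rho=\frac{(c-1)r}{2\theta},\qquad\tau=r+\theta\rho .$$
It probes $\mathcal N\cap B(q,\tau)$. At this $\rho$ we use the same net and probe a subset of those keys, so our $\varepsilon_0$ and asymptotic space are no larger.

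For the remaining costs, assume $|\mathcal N|\ge2$. The degree bound in [5] is
$$\Lambda=\lceil\log_2(\operatorname{diam}(U)/\rho)\rceil\,\lambda^{\lceil\log_24\gamma\rceil+1}\ \ge\ L\lambda^4 .$$
Also $2(r+\rho)/\rho+12\le6\tau/\rho$, since $\tau/\rho>4$. Thus our tree has at most $|\mathcal N|\Lambda$ edges, encoding takes $O(k\Lambda)$ distance evaluations, and a query takes $O(\lambda^{\lceil\log_2(6\tau/\rho)\rceil}\Lambda)$. If distances are remembered during each insertion, building the tree takes $O(|U||\mathcal N|)$ evaluations. All of these are within the bounds of [5, Theorem 5.14].

## 6 Conclusion

The partition theorem follows from the triangle inequality, a union bound and the estimate (1). Linear systems give sharper constants for private membership, but a random superset already gives the theorem's value $\varepsilon_0=\ln(2\kappa/\alpha)$, with pure privacy and $O(k\log(\kappa/\alpha))$ bits in the worst case, hash function aside. Whether the straddle number is necessary for arbitrary representations [5, Conjecture 7.3] is not addressed here.
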